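\documentclass{scrartcl}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\UCP}{\mathrm{UCP}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\F}{\mathbb{F}}

\title{On the largest irredundant formulas and the longest chains
for unit clause propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\begin{center}\textbf{Abstract}\end{center}
\small
CNF formulas on which unit clause propagation (UCP) gives the same result
under every partial assignment are called \emph{ucp-equivalent}. We ask how
many clauses may be needed to specify a formula on $n$ variables up to this
equivalence, without auxiliary variables. The answer is
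$(1+o(1))\,3^{n+1}/(4\sqrt{\pi n})$, and the same estimate holds for the
largest ucp-irredundant formula. We also prove that the longest sequence of
clauses, each of which makes UCP strictly stronger, has exactly $(3^n+1)/2$
members, and we find the exact value for every bound on the length of the
clauses. Consequently, a clause learning solver that propagates exhaustively,
learns asserting clauses and never deletes a clause learns at most
$(3^n+1)/2-2^n$ clauses. This number is attained on a formula with $2^n$
clauses for a suitable choice of decisions, propagation order and restarts.
\end{abstract}

\section{Introduction}

A CNF formula used in a SAT solver carries more information than the function
it represents. It also determines which literals are found by unit clause
propagation (UCP) under each partial assignment. Savick{\'y} \cite{Sav23}
calls two formulas \emph{ucp-equivalent} if UCP cannot distinguish them, and
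a formula \emph{ucp-irredundant} if none of its clauses can be deleted
without leaving its equivalence class. He compares a ucp-irredundant formula
on $n$ variables with a smallest ucp-equivalent one and shows that the worst
ratio of their sizes is between $\Omega(n/\ln n)$ and $n^2$, where the upper
bound is based on \cite{KS20}. In this paper we ask how large these two
formulas themselves can be, and how many times UCP can be made stronger by
adding a clause.

For the usual equivalence, such questions have simple answers. Every function
has a CNF formula with at most $2^{n-1}$ clauses and parity needs this many.
An irredundant formula has at most $2^n$ clauses, and at most $2^n$ clauses
can be added one by one so that each changes the function. For the worst-case
size of encodings with auxiliary variables, see \cite{KPS26}.

For ucp-equivalence, the numbers are larger. Consider the formula
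$$
(x_1 \vee x_2) \wedge (x_1 \vee \neg x_2) \wedge
(x_1 \vee x_3) \wedge (x_1 \vee \neg x_3) \;.
$$
It represents the function $x_1$, but UCP finds $x_1$ only after another
variable is set. Each of the four ways to set one uses a different clause, so
the formula is ucp-irredundant. More generally, we can take the clauses
$x_1 \vee D$ for all clauses $D$ of a fixed length on $x_2,\ldots,x_n$. The
idea of making clauses indispensable by a common literal is used in
\cite{KS20}, see also \cite{BMS12}. If we denote
$$
W(n) = \max_k 2^k \binom{n}{k} = (1+o(1)) \frac{3^{n+1}}{2\sqrt{\pi n}} \;,
$$
then this example has up to $W(n-1) = (1/3+o(1))W(n)$ clauses. On the other
hand, no clause of a ucp-irredundant formula contains another one, and a
family of clauses with this property has size at most $W(n)$. This is the
argument by which Chandra and Markowsky \cite{CM78} bound the number of prime
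implicants. Known ideas thus give the order of magnitude $3^n/\sqrt{n}$ and
leave a constant between $1/3$ and $1$.

Our first result is that the constant is $1/2$. This holds both for the
largest ucp-irredundant formula and for the worst-case size of a smallest
ucp-equivalent formula.

The second result concerns the partial order of the classes of ucp-equivalent
formulas by the strength of UCP, introduced in \cite{Sav23}. For example, each
clause in the sequence
$$
x_1 \vee x_2, \quad x_1 \vee \neg x_2, \quad x_1, \quad x_2, \quad \neg x_1
$$
makes UCP on the preceding clauses stronger. There are nine clauses on two
variables, including the empty one, but no such sequence has six members. We
prove that if $T$ is the number of clauses of length at most $k$ on $n$
variables, then the longest such sequence of these clauses has exactly
$(T+1)/2$ members. In particular, the longest chain in the partial order has
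$(3^n+1)/2$ steps. This does not follow just from the representation of UCP by
a Horn function on literals used in \cite{KS20,Sav23}, since general Horn
functions whose models are partial assignments form chains with $3^n$ steps.

Chains of this kind occur in SAT solving. An implicate that makes UCP stronger
is called empowering, or not absorbed \cite{PD11,AFT11}. Such implicates are
added when a formula is compiled to a propagation complete one \cite{BMS12},
and the asserting clauses learned by a solver are empowering \cite{PD11}. A
solver that does not delete clauses never learns the same clause twice
\cite{BFLW18}, which bounds the number of the learned clauses by $3^n$. We show
that in the usual nondeterministic model of clause learning with restarts and
without deletion, the exact worst case is $(3^n+1)/2-2^n$.

The two quantities we study are analogues of non-redundancy and chain length of
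a constraint language \cite{BCK20,BGP26}. For constraints of fixed arity, their
order of growth is often bounded by representing the constraints by
polynomials and counting dimensions, see \cite{JP19} and the references in
\cite{BGP26}. We use the same principle. The new ingredient is a representation
of UCP over the field with four elements in which only half of the monomials
occur. The upper bound for ucp-irredundant formulas combines Lubell's random
chain argument \cite{Lub66} with a rank argument of the type used for weak
saturation \cite{Kal85}. Scott and Wilmer \cite{SW21} combine LYM inequalities
with linear algebra in a different way, for subspaces of an exterior algebra.

Sections~\ref{sec:prelim} and~\ref{sec:closed} introduce the notions we need
and Section~\ref{sec:results} states the results. Chains are analyzed in
Section~\ref{sec:sequences}. Section~\ref{sec:large} constructs a large formula
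that cannot be made smaller and Section~\ref{sec:lym} proves the inequality
behind the matching upper bound. Section~\ref{sec:run} describes the longest
run of clause learning. The theorems are derived in Section~\ref{sec:proofs}
and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{CNF formulas}

All formulas are on the variables $X=\{x_1,\ldots,x_n\}$, where $n \ge 1$. A
clause is a possibly empty set of literals on different variables, understood
as their disjunction, and a formula is a set of clauses. The size $|\phi|$ of a
formula counts its clauses and the length $\|\phi\|$ counts the occurrences of
literals. A $k$-CNF formula has only clauses of length at most $k$.

A partial assignment is a set of literals on different variables, understood as
their conjunction. It is total if it has $n$ elements. A literal $l$ is true
under $\alpha$ if $l \in \alpha$, false if $\neg l \in \alpha$, and unassigned
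otherwise. By negating all the literals, a clause $C$ gives a partial
assignment $\neg C$ and a partial assignment $\alpha$ gives a clause
$\neg\alpha$.

\begin{definition}
A clause is \emph{active} under a partial assignment if none of its literals is
true and at most one of them is unassigned.
\end{definition}

Note that every subset of an active clause is active. UCP on
$\phi \wedge \alpha$ starts with $\alpha$ and repeatedly picks a clause of
$\phi$ active under the current assignment. If the clause has an unassigned
literal, this literal is added to the assignment. Otherwise, the process ends
with a contradiction and we write $\UCP(\phi\wedge\alpha)=\{\bot\}$. If the
process ends because no clause is active, then $\UCP(\phi\wedge\alpha)$ is the
final assignment.

\subsection{The number of clauses of a given length}

The number of clauses of length $k$ on $n$ variables is
$N(n,k)=2^k\binom{n}{k}$, and $W(n)=\max_k N(n,k)$. For $0 \le k \le n$, we
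have $N(n,k+1)/N(n,k)=2(n-k)/(k+1)$, so
\begin{equation} \label{eq:monotone}
N(n,k+1) \ge N(n,k) \iff 3k+1 \le 2n \;.
\end{equation}
Hence, the maximum is attained at $k=2n/3+O(1)$. For every $k=2n/3+O(1)$,
Stirling's formula gives
\begin{equation} \label{eq:stirling}
N(n,k) = (1+o(1)) \frac{3^{n+1}}{2\sqrt{\pi n}} = (1+o(1))\, W(n) \;.
\end{equation}
The numbers $N(n,k)/3^n$ form the binomial distribution with parameters $n$ and
$2/3$. By Hoeffding's inequality \cite{Hoe63}, for every $t>0$,
\begin{equation} \label{eq:tail}
\sum_{k:\,|k-2n/3|\ge t} N(n,k) \le 2 \cdot 3^n\, \mathrm{e}^{-2t^2/n} \;.
\end{equation}

\subsection{Clause learning}
\label{sec:learning}

We use the standard nondeterministic model of conflict-driven clause learning
with restarts and without clause deletion, compare \cite{PD11,AFT11,BFLW18}. A
run maintains a formula, initially the input, and a \emph{trail}, initially
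empty. The trail is an ordered partial assignment in which each literal either
is a decision or has a clause as its reason. The last decision and the literals
after it form the \emph{last level}. A clause is \emph{asserting} if it is
implied by the formula, all its literals are false under the trail, and exactly
one of them is made false by the last level. A step of the run is the first
applicable of the following.
\begin{enumerate}
\item
Some clause of the formula has all literals false (a conflict). If the trail
contains no decision, the run ends. Otherwise, an asserting clause $C$ is added
to the formula and is said to be \emph{learned}. Let $d$ be the first decision
such that $C$ is active under the literals preceding $d$. The decision $d$ and
all later literals are removed from the trail.
\item
Some clause is active. Any such clause is chosen and its unassigned literal is
appended to the trail with this clause as the reason.
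\item
No clause is active. If the trail is total, the run ends. Otherwise, any
unassigned literal is appended as a decision.
\end{enumerate}
Between steps, the run may \emph{restart}, which makes the trail empty.

The usual way to obtain an asserting clause is the \emph{first UIP rule}. It
starts with a clause of the formula whose literals are all false. While at
least two literals of the current clause are made false by the last level, it
takes the literal $l$ that became false most recently and resolves the clause
with the reason of $\neg l$.

\section{Ucp-equivalence and closed assignments}
\label{sec:closed}

\begin{definition}[\cite{Sav23}]
We write $\phi_1 \le_{ucp} \phi_2$ if every partial assignment $\alpha$
satisfies $\UCP(\phi_2\wedge\alpha)=\{\bot\}$ or
$\UCP(\phi_1\wedge\alpha) \subseteq \UCP(\phi_2\wedge\alpha)$. The formulas are
\emph{ucp-equivalent} if the two results of UCP are equal for every $\alpha$.
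We write $\phi_1 <_{ucp} \phi_2$ if $\phi_1 \le_{ucp} \phi_2$ and the formulas
are not ucp-equivalent. A formula $\phi$ is \emph{ucp-irredundant} if it is not
ucp-equivalent to $\phi\setminus\{C\}$ for any $C \in \phi$.
\end{definition}

A partial assignment is \emph{closed} for $\phi$ if no clause of $\phi$ is
active under it. Let $\M(\phi)$ be the set of these assignments. The next lemma
is essentially the characterization by the implicational dual rail encoding
from \cite{KS20,Sav23}, whose models are the closed assignments.

\begin{lemma} \label{lem:closed}
We have $\phi_1 \le_{ucp} \phi_2$ if and only if
$\M(\phi_2) \subseteq \M(\phi_1)$. The two formulas are ucp-equivalent if and
only if $\M(\phi_1)=\M(\phi_2)$.
\end{lemma}

\begin{proof}
Let $\alpha \subseteq \beta \in \M(\phi)$. A clause of $\phi$ active under
$\alpha$ is not active under $\beta$, so it has a literal unassigned under
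$\alpha$ and this literal belongs to $\beta$. By induction, UCP on
$\phi\wedge\alpha$ stays inside $\beta$ and does not reach a contradiction.
Moreover, a result of UCP other than $\{\bot\}$ is closed. Hence,
$\UCP(\phi\wedge\alpha)$ is the least element of $\M(\phi)$ containing
$\alpha$, or $\{\bot\}$ if no element contains $\alpha$. This gives the ``if''
part of both statements. The ``only if'' parts follow, since
$\beta \in \M(\phi)$ is equivalent to $\UCP(\phi\wedge\beta) \subseteq \beta$.
\end{proof}

In particular, $\phi$ is ucp-irredundant if and only if for every $C \in \phi$
there is a partial assignment under which $C$ is the only active clause of
$\phi$. Chains correspond to a one-sided version of this condition.

\begin{definition}
A sequence of clauses $C_1,\ldots,C_m$ is \emph{increasing} if there are partial
assignments $\alpha_1,\ldots,\alpha_m$, called \emph{witnesses}, such that
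$C_i$ is active under $\alpha_i$ and no $C_j$ with $j<i$ is active under
$\alpha_i$.
\end{definition}

\begin{lemma} \label{lem:chain}
If $C_1,\ldots,C_m$ is increasing, then the formulas
$\phi_i=\{C_1,\ldots,C_i\}$ satisfy
\begin{equation} \label{eq:chain}
\phi_0 <_{ucp} \phi_1 <_{ucp} \cdots <_{ucp} \phi_m \;.
\end{equation}
Conversely, for any formulas satisfying (\ref{eq:chain}), there is an increasing
sequence $C_1,\ldots,C_m$ with $C_i \in \phi_i$ whose witnesses are closed for
$\phi_0$.
\end{lemma}

\begin{proof}
The first statement is immediate from Lemma~\ref{lem:closed}. For the second,
choose $\alpha_i \in \M(\phi_{i-1}) \setminus \M(\phi_i)$ and a clause
$C_i \in \phi_i$ active under $\alpha_i$. By Lemma~\ref{lem:closed}, $\alpha_i$
is closed for every $\phi_j$ with $j<i$.
\end{proof}

\section{The results}
\label{sec:results}

Let $I(n)$ be the maximum size of a ucp-irredundant formula on $n$ variables.
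Let $S(n)$ be the least number such that every formula on $n$ variables is
ucp-equivalent to a formula of size at most $S(n)$ on the same variables. A
smallest formula in its class is ucp-irredundant, so $S(n) \le I(n)$.

\begin{theorem} \label{thm:size}
For $n \to \infty$, both $S(n)$ and $I(n)$ are equal to
$$
\left(\frac12+o(1)\right) W(n) = (1+o(1)) \frac{3^{n+1}}{4\sqrt{\pi n}} \;.
$$
If formulas are measured by their length instead of their size, then both
quantities are equal to $(1/3+o(1))\, n\, W(n)$.
\end{theorem}

For chains, the answer is exact. Let
$$
h(n,k) = 1+\sum_{j=1}^k 2^{j-1}\binom{n}{j} \;.
$$

\begin{theorem} \label{thm:height}
For every $1 \le k \le n$, the largest $m$ for which there are $k$-CNF formulas
on $n$ variables satisfying (\ref{eq:chain}) is $h(n,k)$. In particular, for
unrestricted formulas it is $h(n,n)=(3^n+1)/2$.
\end{theorem}

\begin{theorem} \label{thm:learning}
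Let $n \ge 1$ and $e(n)=(3^n+1)/2-2^n$.
\begin{itemize}
\item[(a)]
If formulas on $n$ variables satisfying (\ref{eq:chain}) all represent the same
function, then $m \le e(n)$.
\item[(b)]
In the model of Section~\ref{sec:learning}, every run on a formula on $n$
variables learns at most $e(n)$ clauses. For $1 \le k \le n$, at most $h(n,k)$
of them have length at most $k$.
\item[(c)]
On the formula consisting of all $2^n$ clauses of length $n$, there is a run
with the first UIP rule and a restart after every learned clause that learns
exactly $e(n)$ clauses. Hence, the bound $e(n)$ in (a) and (b) is attained.
\end{itemize}
\end{theorem}

\section{Length of an increasing sequence}
\label{sec:sequences}

The upper bound rests on the fact that a finite set has an odd number of
subsets of even size exactly if it has at most one element. This allows us to
express in characteristic two that a clause has at most one unassigned literal.

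Let $\F_4=\{0,1,\omega,1+\omega\}$ be the field with four elements. For every
variable $x$, define functions $u_x$ and $p_x$ from partial assignments to
$\F_4$ by the table
$$
\begin{array}{c|ccc}
 & x \text{ true} & x \text{ false} & x \text{ unassigned} \\ \hline
u_x & 0 & 0 & 1 \\
p_x & 0 & 1 & \omega
\end{array}
$$
For the two literals on $x$, let
$$
a_x = p_x, \qquad a_{\neg x} = 1+p_x, \qquad
b_x = \omega\, u_x, \qquad b_{\neg x} = (1+\omega)\, u_x \;.
$$
For every literal $l$, the pair $(a_l,b_l)$ has the value $(0,0)$ if $l$ is true
and $(1,0)$ if $l$ is false. If $l$ is unassigned, its value is $(w_l,w_l)$,
where $w_l \in \{\omega,1+\omega\}$ is nonzero. For a clause $C$, let
$$
E_C = \sum_{\substack{R \subseteq C \\ |R| \text{ even}}} \;
\prod_{l \in R} b_l \prod_{l \in C \setminus R} a_l \;.
$$

\begin{lemma} \label{lem:polynomial}
A clause $C$ is active under $\alpha$ if and only if $E_C(\alpha) \ne 0$.
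\end{lemma}

\begin{proof}
If a literal of $C$ is true, then every term of $E_C(\alpha)$ is zero.
Otherwise, let $U$ be the set of the unassigned literals of $C$. The terms with
$R \not\subseteq U$ are zero and each of the others equals
$\prod_{l \in U} w_l \ne 0$. The number of these terms is $1$ if $|U| \le 1$ and
the even number $2^{|U|-1}$ if $|U| \ge 2$. The statement follows, since the
field has characteristic two.
\end{proof}

\begin{proposition} \label{prop:rank}
An increasing sequence of clauses of length at most $k$ has at most $h(n,k)$
members.
\end{proposition}

\begin{proof}
Let $C_1,\ldots,C_m$ be such a sequence with witnesses $\alpha_i$. By
Lemma~\ref{lem:polynomial}, the matrix with entries $E_{C_j}(\alpha_i)$ is
triangular with nonzero diagonal entries. Hence, the functions $E_{C_j}$ are
linearly independent over $\F_4$.

By expanding the products in its definition, each $E_{C_j}$ is a linear
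combination of the functions
$$
\prod_{x \in A} u_x \prod_{x \in B} p_x \;,
$$
where $A,B \subseteq X$ are disjoint, $|A|$ is even and $|A \cup B| \le k$.
There is one pair $(A,B)$ with the empty union, and there are $2^{j-1}$ pairs
with a given union of size $j \ge 1$. The total number of the pairs is $h(n,k)$.
\end{proof}

All our lower bounds use clauses whose first literal, in the order of the
variables, is positive. Whenever we write such a clause as $x_i \vee D$, it is
understood that $D$ is a clause on $x_{i+1},\ldots,x_n$. We associate with it
the partial assignment
$$
\gamma(i,D) = \{x_1,\ldots,x_{i-1}\} \cup \neg D \;,
$$
under which it is active.

\begin{lemma} \label{lem:gamma}
If $x_j \vee D'$ is active under $\gamma(i,D)$, then $j \ge i$ and
$|D'| \le |D|$. If both inequalities are equalities, then $D'=D$.
\end{lemma}

\begin{proof}
If $j<i$, then $x_j$ is true, so $j \ge i$. The clause then uses only the
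variables $x_i,\ldots,x_n$, exactly $|D|$ of which are assigned. At least $|D'|$
of its literals are false, so $|D'| \le |D|$. If $j=i$, then $x_j$ is
unassigned. All literals of $D'$ are then false, which means
$D' \subseteq D$.
\end{proof}

\begin{proposition} \label{prop:long}
For $1 \le k \le n$, there is an increasing sequence of $h(n,k)$ clauses of
length at most $k$.
\end{proposition}

\begin{proof}
There are $h(n,k)-1$ clauses $x_i \vee D$ of length at most $k$. List them by
nonincreasing length, and those of the same length by nondecreasing $i$. A
clause $x_j \vee D'$ preceding $x_i \vee D$ has $|D'|>|D|$, or it has
$|D'|=|D|$ and $j \le i$. By Lemma~\ref{lem:gamma}, it is not active under
$\gamma(i,D)$, so this assignment is a witness. Finally, append the clause
$\neg x_1$ with the witness $\{x_1,\ldots,x_n\}$, which satisfies all the
preceding clauses.
\end{proof}

\section{A formula with no smaller ucp-equivalent formula}
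\label{sec:large}

The example in the introduction consists of the clauses $x_1 \vee D$ of one
length and has about $W(n)/3$ clauses. We add slightly longer clauses
$x_2 \vee D$, then still longer clauses $x_3 \vee D$, and so on. The sizes of
these groups relative to $W(n)$ approach the terms of the series
$1/3+1/9+\cdots=1/2$.

\begin{definition}
Let $q=\lfloor 2n/3 \rfloor$ and let $\Phi_n$ consist of all clauses
$x_i \vee D$ such that $1 \le i \le n$ and $D$ is a clause of length $q+i$ on
$x_{i+1},\ldots,x_n$.
\end{definition}

\begin{proposition} \label{prop:minimum}
If $\psi$ is ucp-equivalent to $\Phi_n$, then $|\psi| \ge |\Phi_n|$ and
$\|\psi\| \ge \|\Phi_n\|$.
\end{proposition}

\begin{proof}
Fix a clause $x_i \vee D$ of $\Phi_n$ and let $\gamma=\gamma(i,D)$. We first
exhibit closed assignments adjacent to $\gamma$. Let $x_j \vee D'$ be any clause
of $\Phi_n$.
\begin{itemize}
\item
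The assignment $\gamma \cup \{x_i\}$ is closed for $\Phi_n$. If $j \le i$, then
$x_j$ is true. If $j>i$, then the clause has at least $q+i+2$ literals on
$x_{i+1},\ldots,x_n$, and only $q+i$ of these variables are assigned.
\item
For every $l \in D$, the assignment $\gamma \setminus \{\neg l\}$ is closed for
$\Phi_n$. If $j<i$, then $x_j$ is true. If $j \ge i$, then the clause has at
least $q+i+1$ literals on $x_i,\ldots,x_n$, and only $q+i-1$ of these variables
are assigned.
\end{itemize}
By Lemma~\ref{lem:closed}, these assignments are closed for $\psi$, while
$\gamma$ is not. Let $C \in \psi$ be active under $\gamma$.

The clause $C$ is not active under $\gamma \cup \{x_i\}$, so $x_i \in C$. Since
$x_i$ is unassigned under $\gamma$, all other literals of $C$ are false under
$\gamma$. If some $l \in D$ were missing from $C$, then $C$ would be active
under $\gamma \setminus \{\neg l\}$. Hence,
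$$
\{x_i\} \cup D \subseteq C \subseteq
\{\neg x_1,\ldots,\neg x_{i-1},x_i\} \cup D \;.
$$
It follows that $x_i$ is the first positive literal of $C$ and $D$ is the part
of $C$ after it. Different clauses of $\Phi_n$ are therefore contained in
different clauses of $\psi$, which implies both inequalities.
\end{proof}

\begin{proposition} \label{prop:size-Phi}
We have $|\Phi_n| \ge (1/2-o(1))\,W(n)$ and
$\|\Phi_n\| \ge (1/3-o(1))\,n\,W(n)$.
\end{proposition}

\begin{proof}
The number of clauses of $\Phi_n$ starting with $x_i$ is $N(n-i,q+i)$. If $i$ is
fixed, then $q+i=2(n-i)/3+O(1)$ and by (\ref{eq:stirling}) this number is
$(3^{-i}+o(1))W(n)$. Hence, for every fixed $s$,
$$
\liminf_{n \to \infty} \frac{|\Phi_n|}{W(n)} \ge \sum_{i=1}^s 3^{-i} \;.
$$
Letting $s \to \infty$ gives the first bound. The second follows, since every
clause of $\Phi_n$ is longer than $2n/3$.
\end{proof}

\section{An inequality of LYM type}
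\label{sec:lym}

The clauses of a ucp-irredundant formula are pairwise incomparable, which gives
the bound $W(n)$. They also form an increasing sequence in any order, which
gives the bound $(3^n+1)/2$. In this section we obtain both savings at once. We
first reduce the problem to formulas in which the irredundancy of a clause is
visible without any propagation.

\begin{definition}
A formula $\psi$ is \emph{strongly irredundant} if every $C \in \psi$ contains a
literal $l_C$ such that $C$ is the only clause of $\psi$ active under
$\neg(C \setminus \{l_C\})$.
\end{definition}

\begin{lemma} \label{lem:strong}
For every ucp-irredundant formula $\phi$ on $X$, there is a strongly irredundant
formula $\psi$ on $X$ with $|\psi| \ge |\phi|-2^n$.
\end{lemma}

\begin{proof}
For every $C \in \phi$, choose a partial assignment $\alpha_C$ under which $C$
is the only active clause of $\phi$. These assignments are distinct, so at most
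$2^n$ of them are total. Disregard the corresponding clauses.

For each remaining $C$, let $l$ be its literal unassigned under $\alpha_C$. If
$C$ has no such literal, let $l$ be any literal unassigned under $\alpha_C$. Let
$C^+ = \neg\alpha_C \cup \{l\}$ and let $\psi$ consist of the clauses $C^+$. The
clause $C^+$ contains $C$ and is active under
$\alpha_C=\neg(C^+\setminus\{l\})$. If $D^+$ is active under $\alpha_C$, then so
is its subset $D$, which implies $D=C$. Hence, the clauses $C^+$ are distinct
and $\psi$ is strongly irredundant.
\end{proof}

For $1 \le j \le r$, let $M(r,j)$ be the following matrix over the field with
two elements. Its rows are indexed by the clauses of length $j-1$ on $r$
variables, its columns by the clauses of length $j$, and an entry is $1$ exactly
if the first clause is a subset of the second. These are the boundary matrices
of the cross-polytope. Let
$$
\rho(r,j) = \frac{\operatorname{rank} M(r,j)}{N(r,j)} \;.
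$$

\begin{lemma} \label{lem:half}
If $j \ge 1$ and $3j+1 \le 2r$, then $\rho(r,j)+\rho(r,j+1) \le 1$.
\end{lemma}

\begin{proof}
The assumption implies $j+1 \le r$. Between a clause of length $j-1$ and a
clause of length $j+1$, there are either two clauses of length $j$ or none.
Hence, $M(r,j)M(r,j+1)=0$ and the sum of the ranks of the two matrices is at
most $N(r,j)$. By (\ref{eq:monotone}), we have $N(r,j+1) \ge N(r,j)$ and the
statement follows.
\end{proof}

\begin{proposition} \label{prop:lym}
Let $\psi$ be a strongly irredundant formula on $n$ variables with $m_k$ clauses
of length $k$. If $j \ge 1$, $s \ge 0$ and $j+s \le n$, then
$$
\sum_{k=j}^{j+s} \frac{j}{k} \cdot \frac{m_k}{N(n,k)} \le \rho(n-s,j) \;.
$$
\end{proposition}

\begin{proof}
Choose uniformly at random a sequence $g_1,\ldots,g_s$ of literals on different
variables. Let $Y$ be the set of the remaining $n-s$ variables and let
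$G_i=\{g_1,\ldots,g_i\}$. Call a clause $C \in \psi$ of length $k$, where
$j \le k \le j+s$, \emph{selected} if
$$
C = G_{k-j} \cup C' \;,
$$
where $C'$ is a clause of length $j$ on $Y$ and $l_C \in C'$.

Let us prove that the number of the selected clauses is always at most the rank
of $M(n-s,j)$, considered on the variables $Y$. Associate with a selected clause
$C$ the row $C' \setminus \{l_C\}$ and the column $C'$. Their common entry is
$1$. Let $D \ne C$ be a selected clause with $|D| \le |C|$ and assume that the
entry in the row of $C$ and the column of $D$ is $1$. Then
$D'=(C'\setminus\{l_C\}) \cup \{l\}$ for a literal $l$ on a variable of $Y$ that
does not occur in $C'\setminus\{l_C\}$. Since
$G_{|D|-j} \subseteq G_{|C|-j}$, the assignment $\neg(C\setminus\{l_C\})$ leaves
$l$ unassigned and makes all other literals of $D$ false. So $D$ is active under
it, which contradicts strong irredundancy. Hence, if the selected clauses are
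listed by nondecreasing length, then their rows and columns form a triangular
matrix with ones on the diagonal. This proves the claim.

Next, fix $C \in \psi$ of length $k$ with $j \le k \le j+s$, and let $\pi_C$ be
the probability that $C$ is selected. After choosing $g_1,\ldots,g_s$, choose
also a uniformly random clause $R$ of length $j$ on $Y$. The experiment is
invariant under permuting and negating the variables. Hence, $G_{k-j} \cup R$ is
a uniformly random clause of length $k$, and under the condition that it equals
$C$, the set $R$ is a uniformly random $j$-subset of $C$. The event that
$G_{k-j} \cup R=C$ and $l_C \in R$ thus has probability $j/(kN(n,k))$. This
event occurs exactly if $C$ is selected and $R=C'$, so
$$
\frac{\pi_C}{N(n-s,j)} = \frac{j}{k} \cdot \frac{1}{N(n,k)} \;.
$$
The sum of all $\pi_C$ is the expected number of the selected clauses, which is
at most the rank of $M(n-s,j)$. Dividing by $N(n-s,j)$ finishes the proof.
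\end{proof}

The factor $j/k$ is close to $1$ if $s$ is much smaller than $j$. On the other
hand, almost all clauses have length in an interval of width $s$ around $2n/3$,
if $s$ is much larger than $\sqrt{n}$. The next proof chooses $s$ so that both
conditions hold.

\begin{proposition} \label{prop:upper}
Every ucp-irredundant formula $\phi$ on $n$ variables satisfies
$$
|\phi| \le \left(\frac12+O\left(\sqrt{\frac{\ln n}{n}}\right)\right) W(n)
\qquad\text{and}\qquad
\|\phi\| \le \left(\frac13+o(1)\right) n\, W(n) \;.
$$
\end{proposition}

\begin{proof}
Let $\psi$ be given by Lemma~\ref{lem:strong} and let $m_k$ be the number of its
clauses of length $k$. Let
$$
q=\lfloor 2n/3 \rfloor, \qquad t=\lceil \sqrt{n \ln n}\, \rceil, \qquad
s=4t, \qquad j_0=q-3t \;,
$$
and assume that $n$ is large enough to have $j_0 \ge 1$. Since
$3j_0+1 \le 2n-9t+1 \le 2(n-s)$, Lemma~\ref{lem:half} gives
$j \in \{j_0,j_0+1\}$ with $j \le n-s$ and $\rho(n-s,j) \le 1/2$. The interval
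$[j,j+s]$ contains $[q-t,q+t]$. Using $N(n,k) \le W(n)$,
Proposition~\ref{prop:lym} implies
$$
\sum_{k=q-t}^{q+t} m_k \le \frac{q+t}{q-3t} \cdot \frac{W(n)}{2} \;.
$$
Every integer $k$ outside $[q-t,q+t]$ satisfies $|k-2n/3| \ge t$. By
(\ref{eq:tail}), there are at most $2 \cdot 3^n/n^2$ clauses of these lengths on
$X$. Altogether,
$$
|\phi| \le \frac{q+t}{q-3t} \cdot \frac{W(n)}{2} + \frac{2 \cdot 3^n}{n^2} + 2^n \;,
$$
which gives the first bound by (\ref{eq:stirling}). By the same estimate, $\phi$
has at most $2 \cdot 3^n/n^2$ clauses longer than $q+t$. Hence,
$\|\phi\| \le (q+t)|\phi| + 2 \cdot 3^n/n$, which gives the second bound.
\end{proof}

\section{A long run of clause learning}
\label{sec:run}

Let $K_n$ be the formula consisting of all clauses of length $n$. Let $\LL$ be
the set of the clauses
$$
L(i,D) = \neg x_1 \vee \cdots \vee \neg x_{i-1} \vee x_i \vee D \;,
$$
where $1 \le i \le n$ and $D$ is any clause on $x_{i+1},\ldots,x_n$. We have
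$|\LL|=\sum_{i=1}^n 3^{n-i}=(3^n-1)/2$. The members of $\LL$ of length $n$ are
the $2^n-1$ clauses of $K_n$ with a positive literal. Hence, exactly $e(n)$
members of $\LL$ are shorter than $n$.

\begin{lemma} \label{lem:extend}
If a partial assignment $\beta$ is not total, then there is an unassigned
literal $l$ such that $\neg\beta \cup \{l\} \in \LL$.
\end{lemma}

\begin{proof}
Let $i$ be the least index such that $x_i$ is not true under $\beta$. If $x_i$
is unassigned, take $l=x_i$. If $x_i$ is false, take any unassigned literal. Its
variable has an index larger than $i$.
\end{proof}

\begin{proposition} \label{prop:run}
There is a run on $K_n$ with the first UIP rule and a restart after every
learned clause that learns all members of $\LL$ shorter than $n$.
\end{proposition}

\begin{proof}
List these clauses by nonincreasing length, and those of the same length by
nondecreasing $i$. Let $C=L(i,D)$ have length $k<n$. Assume that exactly the
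clauses preceding $C$ have been learned and that the trail is empty. The current
formula has no clause shorter than $k$ and contains all members of $\LL$ longer
than $k$. We show that $C$ can be learned next.

Let $\gamma=\gamma(i,D)$, so that $|\gamma|=k-1$ and
$\neg C=\gamma \cup \{\neg x_i\}$. A clause active under an assignment $\beta$
has length at most $|\beta|+1$. Hence, all proper subsets of $\gamma$ are
closed. A clause of the formula active under $\gamma$ has length $k$, so it is a
learned clause $L(j,D')$ with $j \le i$. Its subset $x_j \vee D'$ is active too,
and Lemma~\ref{lem:gamma} gives $j=i$. Then $|D'|=|D|$ and the same lemma gives
$D'=D$, although $C$ has not been learned. Hence, $\gamma$ is closed as well.

The run can therefore append the literals of $\gamma$ and then $l_0=\neg x_i$ as
decisions. While there is no conflict, the trail $\beta$ is not total, since the
formula contains $K_n$. The clause $\neg\beta \cup \{l\}$ from
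Lemma~\ref{lem:extend} is longer than $k$, so it belongs to the formula, and we
use it as the reason for appending $l$. In this way, literals $l_1,l_2,\ldots$
are appended until a conflict occurs. The reason of $l_r$ is $P_{r-1} \vee l_r$,
where
$$
P_r = \neg\gamma \cup \{\neg l_0,\ldots,\neg l_r\} \;.
$$

Since $\gamma$ is closed, the conflicting clause contains at least two of the
literals $\neg l_r$. The first UIP rule thus makes at least one resolution step.
Let $r \ge 1$ be the largest index such that the clause contains $\neg l_r$. The
clause is a subset of $P_r$, so its resolvent with the reason of $l_r$ is
exactly $P_{r-1}$. The following steps, if any, give $P_{r-2},\ldots,P_0$, and
the rule stops at $P_0=C$. The run learns $C$ and restarts.
\end{proof}

\section{Proof of the results}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Propositions~\ref{prop:size-Phi}, \ref{prop:minimum} and~\ref{prop:upper} give
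$$
\left(\frac12-o(1)\right) W(n) \le |\Phi_n| \le S(n) \le I(n) \le
\left(\frac12+o(1)\right) W(n) \;,
$$
and the explicit form follows from (\ref{eq:stirling}). Every formula has a
ucp-equivalent ucp-irredundant subset, so the same three propositions give the
statement on the length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:height}]
By Lemma~\ref{lem:chain}, the largest $m$ is the maximum number of members of an
increasing sequence of clauses of length at most $k$. This number is $h(n,k)$ by
Propositions~\ref{prop:rank} and~\ref{prop:long}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
For (a), let $f$ be the represented function and let $C_1,\ldots,C_m$ with
witnesses $\alpha_i \in \M(\phi_0)$ be given by Lemma~\ref{lem:chain}. We extend
this sequence by the clause $\neg\tau$ with the witness $\tau$ for every total
assignment $\tau$. The clause is placed before $C_1$ if $f(\tau)=0$ and after
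$C_m$ if $f(\tau)=1$. The extended sequence is increasing for the following
reasons.
\begin{itemize}
\item
The only clause of length $n$ active under a total assignment $\tau$ is
$\neg\tau$.
\item
If $f(\tau)=0$, then $\neg\tau$ contains a clause of $\phi_0$. This clause is not
active under any $\alpha_i$, so neither is $\neg\tau$.
\item
If $f(\tau)=1$, then $\tau$ satisfies every $C_i$.
\end{itemize}
Proposition~\ref{prop:rank} now gives $m+2^n \le (3^n+1)/2$.

For (b), observe that during a run, the literals preceding any decision on the
trail form an assignment closed for the current formula. This holds when the
decision is made, and it is preserved in step~1 by the choice of $d$. A learned
clause is asserting, so it is active under the literals preceding the last
decision. Adding it thus removes an element from the set of the closed
assignments. By Lemma~\ref{lem:closed}, the successive formulas of the run
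satisfy (\ref{eq:chain}). They represent the same function, so (a) applies. The
same observation shows that the learned clauses form an increasing sequence. So
do those of length at most $k$, and Proposition~\ref{prop:rank} bounds their
number.

Statement (c) follows from Proposition~\ref{prop:run} and (b).
\end{proof}

\section{Conclusion and further research}
\label{sec:conclusion}

Up to one half of a clause, exactly half of the clauses of length at most $k$
can be added so that each makes UCP stronger (Theorem~\ref{thm:height}). The
largest ucp-irredundant formula has asymptotically half of the size of the
largest family of pairwise incomparable clauses, and some classes of
ucp-equivalent formulas contain no asymptotically smaller formula
(Theorem~\ref{thm:size}).

Several questions remain. The formula $\Phi_n$ represents a conjunction of
variables and is far from being prime or propagation complete, so our lower
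bound does not apply to these classes of formulas. For fixed $k$, a
ucp-irredundant $k$-CNF formula has at most $h(n,k)$ clauses, but we do not
determine the best coefficient of $n^k$. Different subsets of a ucp-irredundant
formula are not ucp-equivalent, so there are at least $2^{(1/2-o(1))W(n)}$
classes, and it would be interesting to find the asymptotics of the logarithm of
their number. Finally, the run in Section~\ref{sec:run} starts from $2^n$ clauses
and chooses the order of propagation adversarially. We do not know how close to
$e(n)$ one can get with an input of polynomial size, or with a solver that
prefers short clauses as reasons.

\end{document}
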